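# A Staircase Law for Optimal Discretization of Random Walks by Scenario Lattices

Claude

*Autonomous unpublished manuscript*

We ask how many of the factors that drive a multi-dimensional process can be carried by a scenario lattice of a given size. For a $T$-stage random walk with square-integrable i.i.d. increments in a fixed dimension $d$, we show that every factor multiplies the required number $N$ of nodes per stage by $\sqrt T$, and that to leading order nothing is gained in between. If $T\to\infty$ and $T^{m/2}\ll N\ll T^{(m+1)/2}$ with $m<d$, the smallest squared nested distance of order two that any lattice attains is $(\lambda_{m+1}+\dots+\lambda_d+o(1))\,T^2/2$, where $\lambda_1\ge\dots\ge\lambda_d$ are the eigenvalues of the increment covariance. The lower bound extends to square-integrable martingales. For non-degenerate Gaussian increments we prove two further results. If $N\ll T^{d/2}$, the lattice that combines a rescaled optimal quantizer of the unconditional distributions with exact spray transitions is asymptotically no closer to the process than a single path. If $N\gg T^{d/2}$, we find the exact asymptotics of the optimal distance, uniformly in $T$, and an asymptotically optimal allocation of nodes to stages.

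*Key words:* stochastic programming, scenario lattices, nested distance, quantization, martingale inequalities

## 1. Introduction

Multi-stage stochastic programs are usually solved after the random data have been replaced by a process with finitely many states. For Markovian data, scenario lattices are an attractive choice, because the number of nodes per stage can be fixed independently of the horizon. Löhndorf and Wozabal (preprint), henceforth LW, place these nodes by minimizing the Wasserstein distance to the unconditional distribution of each stage. They then connect the nodes by the spray method of Bronstein et al. (2010). Their test cases include random walks with up to 20 dimensions and with up to 100 stages.

Judged by unconditional distributions, such a lattice represents all $d$ dimensions of a Gaussian random walk, with a relative error of order $N^{-1/d}$ at every horizon. Decisions, however, are based on conditional distributions. We therefore ask how many of the $d$ factors survive in the transitions of a lattice, if its nodes and probabilities are chosen in the best possible way. We measure the error by the nested distance of Pflug and Pichler (2012), the usual multi-stage counterpart of the Wasserstein distance.

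The theory of lattices consists mostly of upper bounds. Bally and Pagès (2003) bound the error of optimal stopping values by a sum of stage-wise quantization errors, and Pagès and Sagna (2018) improve this to a sum of squares for backward stochastic differential equations. Kiszka and Wozabal (2020) prove stability with respect to a distance designed for lattices. Pflug and Pichler (2026) bound the nested distance of scenario trees, and He and Yuan (2026) give upper and lower bounds for Itô processes in terms of the number of paths. Counting paths says little about our question, since a lattice can have $N^T$ of them.

Two other lines of work are closest to our results. Bartl et al. (2025) observe that, in continuous time, the only bicausal coupling of a random walk and Brownian motion is the independent one. The first step of our staircase is a discrete relative of this fact. Braverman et al. (2020, 2021) show that a one-pass algorithm needs polynomially many memory states to detect a sufficiently small bias of a coin. The memory of such an algorithm is a lattice that is bicausally coupled to a scalar random walk. To our knowledge, neither the thresholds for general lattices in $\mathbb R^d$ nor the optimal errors between them have been determined.

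Our contributions are as follows. In Section 2, we prove an inequality for martingales with few values, which requires no assumption on the location of the values or the size of the jumps. We deduce that, for random walks and $T^{m/2}\ll N\ll T^{(m+1)/2}$, it is asymptotically optimal to keep $m$ principal components and to discard all others (Proposition 2).

In Section 3, we turn to non-degenerate Gaussian increments. An idealized version of the lattice of LW captures no factor as long as $N\ll T^{d/2}$ (Proposition 3). For $N\gg T^{d/2}$, we compute the optimal distance, including the constant (Proposition 4). For this class of processes and this distance, the result also answers a question that LW raise, namely how nodes should be distributed over the stages.

*Notation:* We write $[n]=\{1,\dots,n\}$, $|\cdot|$ for the Euclidean norm, $\langle\cdot,\cdot\rangle$ for the inner product, $*$ for convolution, and $\|\cdot\|_1$ for the $L^1$ or total variation norm. Absolutely continuous measures are identified with their densities. The relation $a\ll b$ means $a/b\to0$. Positive constants $c$ and $C$ may change from line to line and never depend on $N$, $T$, or the lattice.

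## 2. The Number of Factors of a Scenario Lattice

In Section 2.1, we define the discretization problem and reduce it to a problem about martingales. In Section 2.2, we show that a martingale with few values moves in few directions. Section 2.3 contains the main result.

### 2.1. Scenario Lattices and the Nested Distance

A scenario lattice consists of a possibly inhomogeneous Markov chain $Z_0,\dots,Z_T$ and values $\bar\xi_t\in\mathbb R^d$ that are functions of $Z_t$. The chain has $N_t$ states, or nodes, in stage $t$, and $N_0=1$. Different nodes may carry the same value. The process to be approximated is $\xi=(\xi_0,\dots,\xi_T)$, with $\xi_0=0$ and increments $\zeta_t=\xi_t-\xi_{t-1}$.

**Definition 1.** For a coupling of $\xi$ and $Z$, let $\mathcal F_t=\sigma(\xi_s,Z_s:s\le t)$. The coupling is *bicausal* if, for both processes and all $t$, the distribution of the next state given $\mathcal F_t$ equals its distribution given the past of that process alone. The nested distance of order two is given by
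$$
\mathbf d(\xi,\bar\xi)^2=\inf\sum_{t=1}^T\mathbb E|\xi_t-\bar\xi_t|^2,
$$
where the infimum runs over all bicausal couplings.

We denote by $\mathcal E_T(N)$ the infimum of $\mathbf d(\xi,\bar\xi)^2$ over all lattices with $N_1+\dots+N_T\le NT$. The infimum over lattices with $N_t\le N$ for all $t$ is denoted by $\mathcal E^{\rm c}_T(N)$, so that $\mathcal E_T(N)\le\mathcal E_T^{\rm c}(N)$.

The values of a lattice need not form a martingale, but its forecasts of any fixed stage do.

**Lemma 1.** *Let $\xi$ be a square-integrable martingale. Fix a lattice, a bicausal coupling, and $\tau\in[T]$, and set*
$$
M_t=\mathbb E[\bar\xi_\tau\mid Z_t]-\mathbb E\bar\xi_\tau,\qquad \Delta_t=M_t-M_{t-1}.
$$
*Then $(M_t)_{t\le\tau}$ is an $(\mathcal F_t)$-martingale with $M_0=0$, and*
$$
\mathbb E|\xi_\tau-\bar\xi_\tau|^2\ \ge\ \mathbb E|\xi_\tau-M_\tau|^2=\sum_{t=1}^\tau\mathbb E|\zeta_t-\Delta_t|^2. \tag{1}
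$$

*Proof.* By bicausality, $\xi$ is a martingale and $Z$ is a Markov chain with respect to $(\mathcal F_t)$. Hence $M_t=\mathbb E[\bar\xi_\tau\mid\mathcal F_t]-\mathbb E\bar\xi_\tau$. The inequality holds because $\xi_\tau-M_\tau$ is the centered version of $\xi_\tau-\bar\xi_\tau$. The equality is the orthogonality of martingale increments. □

### 2.2. Martingales with Few Values

The next lemma is our main tool. Its proof adapts the convex-function argument behind the parabolic Aleksandrov estimate of Krylov (1976); see Kuo and Trudinger (1993) for a version on meshes. Here there is no mesh, and the values may change arbitrarily from stage to stage.

**Lemma 2.** *Let $M_0=0,M_1,\dots,M_\tau$ be an $(\mathcal F_t)$-martingale in $\mathbb R^k$ with increments $\Delta_t$. Suppose that $M_t$ lies in a finite set $S_t$ for $t<\tau$, and that the cardinalities of these sets add up to at most $n$. Define*
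$$
\omega_t=\min_{|\theta|=1}\mathbb E\big[|\langle\theta,\Delta_t\rangle|\ \big|\ \mathcal F_{t-1}\big].
$$
*Then*
$$
\sum_{t=1}^\tau\mathbb E\,\omega_t^{k/(k+1)}\le 2\,n^{1/(k+1)}\big(\mathbb E|M_\tau|\big)^{k/(k+1)}. \tag{2}
$$

*Proof.* We may assume that $v=\mathbb E|M_\tau|/n$ is positive. Let $B$ be the closed unit ball, and let $\operatorname{vol}$ be the uniform probability measure on $B$. For continuous $f:B\to\mathbb R$, define the convex Lipschitz function
$$
f^*(x)=\max_{p\in B}\{\langle p,x\rangle-f(p)\}.
$$

Starting from $f\equiv0$, we go through the stages $t=\tau-1,\dots,0$ and, within each stage, through the points $x\in S_t$. At each point, we replace the current function $f$ by
$$
g(p)=\max\{f(p),\ \langle p,x\rangle-f^*(x)+\eta\},
$$
where $\eta>0$ is chosen such that $\int(g-f)\,d\operatorname{vol}=v$. This is possible because the integral is continuous and unbounded in $\eta$ and vanishes at $\eta=0$.

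Let $K\subseteq B$ be the compact set on which the second term attains the maximum. Since $0\le g-f\le\eta$ on $B$ and $g=f$ outside $K$,
$$
\eta\operatorname{vol}(K)\ge v. \tag{3}
$$
The definition of $g^*$ also gives
$$
g^*(x)\le f^*(x)-\eta,\qquad g^*(y)\ge f^*(x)-\eta+\langle p,y-x\rangle\quad\forall p\in K,\ y\in\mathbb R^k. \tag{4}
$$

Let $f_\tau\equiv0$, and let $f_t$ be the function obtained when stage $t$ is complete. Set
$$
G_t=\mathbb E[f_{t+1}^*(M_{t+1})\mid\mathcal F_t]-f_t^*(M_t).
$$
Consider the event $\{M_t=x\}$, and let $f,g,\eta,K$ belong to the step in which $x\in S_t$ was treated. From $f_{t+1}\le f\le g\le f_t$ we obtain $f_{t+1}^*\ge f^*\ge g^*\ge f_t^*$. In particular, $f_t^*(x)\le f^*(x)-\eta$ by (4), and Jensen's inequality for $f^*$ yields $G_t\ge\eta$.

For a second bound, let $p,q\in K$ realize the diameter of $K$. By (4), the martingale property, and the isodiametric inequality $\operatorname{vol}(K)\le(|p-q|/2)^k$,
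$$
\begin{aligned}
G_t&\ge\mathbb E\big[\max\{\langle p,\Delta_{t+1}\rangle,\langle q,\Delta_{t+1}\rangle\}\mid\mathcal F_t\big]\\
&=\tfrac12\,\mathbb E\big[|\langle p-q,\Delta_{t+1}\rangle|\mid\mathcal F_t\big]\ \ge\ \operatorname{vol}(K)^{1/k}\,\omega_{t+1}.
\end{aligned}
$$
The two bounds and (3) give $G_t^{k+1}\ge v\,\omega_{t+1}^k$.

Finally, $f_\tau^*=|\cdot|$ and $-f_0^*(0)=\min_Bf_0\le\int f_0\,d\operatorname{vol}\le nv$. Therefore
$$
v^{1/(k+1)}\sum_{t=1}^\tau\mathbb E\,\omega_t^{k/(k+1)}\le\sum_{t=0}^{\tau-1}\mathbb EG_t=\mathbb E|M_\tau|-f_0^*(0)\le2\,\mathbb E|M_\tau|,
$$
which is (2). □

By applying Lemma 2 to coordinate projections, we can find a whole subspace in which the martingale hardly moves.

**Lemma 3.** *Consider a lattice with $N_1+\dots+N_T\le NT$. Let $M_0=0,\dots,M_\tau$, $\tau\le T$, be a martingale in $\mathbb R^d$ with respect to the filtration of $Z$, such that $M_t$ is a function of $Z_t$. Let $0\le m<d$ and $\beta=(m+1)/(m+2)$. Then there are orthogonal projections $\Pi_t$ of rank $d-m$, depending only on $Z_{t-1}$, such that*
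$$
\sum_{t=1}^\tau\mathbb E\Big[\mathbb E\big[|\Pi_t\Delta_t|\ \big|\ Z_{t-1}\big]^\beta\Big]\le C\,(NT)^{1-\beta}\big(\mathbb E|M_\tau|\big)^\beta, \tag{5}
$$
*where $C$ depends only on $d$.*

*Proof.* Put $k=m+1$. Fix a node $z$ of stage $t-1$ and consider the seminorm
$$
\|\theta\|=\mathbb E\big[|\langle\theta,\Delta_t\rangle|\ \big|\ Z_{t-1}=z\big].
$$
John's ellipsoid theorem, applied on the orthogonal complement of its kernel, provides a symmetric positive semidefinite matrix $A$ with $|A\theta|\le\|\theta\|\le\sqrt d\,|A\theta|$. Let $a_1\ge\dots\ge a_d$ be the eigenvalues of $A$, with orthonormal eigenvectors $u_1,\dots,u_d$. Let $\Pi_t$ project onto the span of $u_k,\dots,u_d$. Then
$$
\mathbb E\big[|\Pi_t\Delta_t|\ \big|\ Z_{t-1}=z\big]\le\sum_{j\ge k}\|u_j\|\le d^{3/2}a_k.
$$

Let $U$ be the matrix with columns $u_1,\dots,u_k$. By the Cauchy–Binet formula, there is a set $I$ of $k$ rows with $|\det U_I|\ge\binom dk^{-1/2}$. The singular values of $U_I$ are at most one, so the smallest is at least $\binom dk^{-1/2}$. Every unit vector $\theta$ supported on $I$ therefore satisfies
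$$
\|\theta\|\ge a_k|U^\top\theta|\ge\tbinom dk^{-1/2}a_k.
$$
Hence $a_k^\beta\le C\sum_{|I|=k}(\omega_t^I)^\beta$, where $\omega_t^I$ is the quantity of Lemma 2 for the coordinates of $M$ in $I$. Since $N_0+\dots+N_{\tau-1}\le NT$, the claim follows from (2). □

**Remark 1.** These lemmas have consequences that do not involve any distance. Suppose that the lattice process is itself a martingale, for example after the correction of Löhndorf and Wozabal (2021), and that its terminal variance is $O(T)$. If $N\ll T^{(m+1)/2}$, the right-hand side of (5) is $o(T)$. At a typical node, the next state is then almost known in $d-m$ directions.

For $d=1$, let $s$ be the standard deviation of $\bar\xi_T$. Hölder's inequality, (2), and $\sum_t\mathbb E\omega_t^2\le s^2$ give
$$
\sum_{t=1}^T\mathbb E|\bar\xi_t-\bar\xi_{t-1}|\le\Big(\sum_t\mathbb E\omega_t^{1/2}\Big)^{2/3}\Big(\sum_t\mathbb E\omega_t^2\Big)^{1/3}\le(4NT)^{1/3}s.
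$$
Consider the multi-period newsvendor problem of LW, with orders unrestricted in sign as in its closed-form solution. If $N\ll\sqrt T$, ordering the current demand comes within $o(T)$ of the perfect-information profit on every such lattice. Under the true process, the loss is a positive constant per period.

### 2.3. Optimal Discretization of Random Walks

We first prove a lower bound that holds for all $N$ and $T$. It requires neither independent increments nor the Markov property.

**Proposition 1.** *Let $\xi$ be a square-integrable martingale in $\mathbb R^d$, and let $\lambda_{t1}\ge\dots\ge\lambda_{td}$ be the eigenvalues of the conditional covariance matrix of $\zeta_t$ given the past. Let $0\le m<d$ and $\beta=(m+1)/(m+2)$. For every lattice with $N_1+\dots+N_T\le NT$, every bicausal coupling, every $\tau\in[T]$, and every $R>0$,*
$$
\mathbb E|\xi_\tau-\bar\xi_\tau|^2\ge\sum_{t=1}^\tau\mathbb E\Big[\sum_{j>m}\lambda_{tj}-2|\zeta_t|^2\mathbb 1_{\{|\zeta_t|>R\}}\Big]-CR^{2-\beta}(NT)^{1-\beta}\big(\mathbb E|\xi_\tau|^2\big)^{\beta/2}, \tag{6}
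$$
*where $C$ depends only on $d$.*

*Proof.* Let $M$ be as in Lemma 1. If $\mathbb E|M_\tau|^2>4\,\mathbb E|\xi_\tau|^2$, then (1) and the triangle inequality show that the left-hand side of (6) is at least $\mathbb E|\xi_\tau|^2$, and we are done. We may thus assume
$$
\mathbb E|M_\tau|^2\le4\,\mathbb E|\xi_\tau|^2. \tag{7}
$$

For $a,b\ge0$ we have $(a-b)^2\ge a^2-2a\min\{a,b\}$. If $a\le R$, then also $a\min\{a,b\}\le R^{2-\beta}b^\beta$. For every orthogonal projection $\Pi$ and every $\beta\in(0,1]$, it follows that
$$
|\zeta_t-\Delta_t|^2\ge|\Pi\zeta_t|^2-2|\zeta_t|^2\mathbb 1_{\{|\zeta_t|>R\}}-2R^{2-\beta}|\Pi\Delta_t|^\beta. \tag{8}
$$
We use the projections $\Pi_t$ of Lemma 3. They are $\mathcal F_{t-1}$-measurable and have rank $d-m$, so bicausality and Ky Fan's minimum principle give
$$
\mathbb E\big[|\Pi_t\zeta_t|^2\ \big|\ \mathcal F_{t-1}\big]\ge\sum_{j>m}\lambda_{tj}.
$$
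Now insert (8) into (1), and bound $\sum_t\mathbb E|\Pi_t\Delta_t|^\beta$ by the conditional Jensen inequality, (5), and (7). □

For random walks, this bound is asymptotically attained. A drift or a non-zero initial value can be added to process and lattice alike, so we consider the centered case.

**Assumption 1.** *The increments $\zeta_t$ are i.i.d. with a fixed distribution on $\mathbb R^d$ that has mean zero and covariance matrix $\Sigma$. The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_d$.*

**Proposition 2 (Staircase law).** *Let Assumption 1 hold, let $m\in\{0,\dots,d\}$, and let $T\to\infty$ with*
$$
T^{m/2}\ll N\ll T^{(m+1)/2},
$$
*where the left condition is dropped if $m=0$ and the right condition is dropped if $m=d$. Then*
$$
\lim\frac{2\,\mathcal E_T(N)}{T^2}=\lim\frac{2\,\mathcal E^{\rm c}_T(N)}{T^2}=\sum_{j>m}\lambda_j.
$$

*Proof.* The lower bound is trivial for $m=d$. For $m<d$, we have $\mathbb E|\xi_\tau|^2\le T\operatorname{tr}\Sigma$, so the last term in (6) is at most
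$$
CR^{2-\beta}\,T\,\big(N/T^{(m+1)/2}\big)^{1/(m+2)}=o(T).
$$
Summing (6) over $\tau$ gives
$$
\liminf\frac{2\,\mathcal E_T(N)}{T^2}\ge\sum_{j>m}\lambda_j-2\,\mathbb E\big[|\zeta_1|^2\mathbb 1_{\{|\zeta_1|>R\}}\big],
$$
and we let $R\to\infty$.

For the upper bound with $m=0$, take $\bar\xi\equiv0$. For $m\ge1$, choose orthonormal coordinates in which $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, and let a prime denote the first $m$ coordinates. Fix $L\ge1$. Round each coordinate of $\zeta_t'$ at random to a neighboring point of $L^{-1}\mathbb Z$, without bias and with fresh randomness. Let $Y_t$ be the sum of the first $t$ rounded increments. Then $\mathbb E|\xi_t'-Y_t|^2\le mt/L^2$.

The lattice takes the value $(Y_t,0)$ until $Y$ first leaves $[-L\sqrt T,L\sqrt T]^m$. From that stage on, it stays in an extra node with value $0$. It has at most $(2L^2\sqrt T+1)^m+1$ nodes per stage, which is eventually less than $N$. Each transition is a function of the current node and of variables independent of the past, so the coupling is bicausal.

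Let $A$ be the event that $Y$ leaves the cube by stage $T$. Doob's inequality gives $\mathbb P[A]\le(\operatorname{tr}\Sigma+m)/L^2$, and
$$
\mathbb E|\xi_t-\bar\xi_t|^2\le t\sum_{j>m}\lambda_j+\frac{mt}{L^2}+\mathbb E\big[|\xi_t|^2\mathbb 1_A\big].
$$
The variables $|\xi_t|^2/t$ are uniformly integrable, because they converge in distribution to a limit with the same mean. The last term is therefore at most $t\,\varepsilon(L)$, where $\varepsilon(L)\to0$ as $L\to\infty$. We sum over $t$, let $T\to\infty$, and then let $L\to\infty$. □

**Remark 2.** If $N=\lceil T^\alpha\rceil$ with $\alpha>0$ and $2\alpha\notin\mathbb N$, the best lattice captures the variance of exactly $\min\{\lfloor2\alpha\rfloor,d\}$ principal components. For $d=2$ and $\Sigma=I$, the optimal squared distance is asymptotically half that of a single path, both for $N=T^{0.51}$ and for $N=T^{0.99}$. Discarding small components is familiar from rate–distortion theory, but here the cut-off does not depend on the eigenvalues and occurs even if they are all equal.

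## 3. Gaussian Random Walks

In this section, we compare the optimum with a lattice fitted to the unconditional distributions, and we then study the range beyond the last threshold.

**Assumption 2.** *The increments are i.i.d. $\mathcal N(0,\Sigma)$ with a fixed non-singular matrix $\Sigma$.*

Let $\gamma_t$ be the density of $\mathcal N(0,t\Sigma)$. For a finite measure $q$, let
$$
V_n(q)=\inf_{|S|\le n}\int\operatorname{dist}(x,S)^2\,q(dx).
$$
We use two facts from Graf and Luschgy (2000, Sections 4 and 6). First, optimal sets for $\gamma_1$ exist and consist of $n$ points, each of which is the centroid of a Voronoi cell of positive probability. Second, Zador's theorem states that if $q$ has a density and a finite moment of some order greater than two, then
$$
n^{2/d}V_n(q)\to Q_d\Big(\int q^{d/(d+2)}\,dx\Big)^{(d+2)/d},
$$
where $Q_d>0$ depends only on $d$. We write $\kappa$ for this limit when $q=\gamma_1$. By scaling, $V_n(\gamma_t)=tV_n(\gamma_1)$.

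### 3.1. Lattices Fitted to Unconditional Distributions

Consider the following idealized output of Algorithm 1 of LW for the order $r=2$. Let $\{s_1,\dots,s_N\}$ be optimal for $\gamma_1$. The nodes of stage $t$ are the points $\sqrt t\,s_i$, which are optimal for $\gamma_t$. The transition probability from a node $x$ to a node of the next stage is the probability that $x+\zeta_1$ falls into the Voronoi cell of that node. We call this the *spray lattice*.

**Proposition 3.** *Under Assumption 2, if $T\to\infty$ and $N\ll T^{d/2}$, then the spray lattice satisfies*
$$
\liminf\frac{2\,\mathbf d(\xi,\bar\xi)^2}{T^2}\ge\operatorname{tr}\Sigma.
$$

*Proof.* The case $N=1$ is immediate, so let $N\ge2$. We first show that the centers are well separated. Let $p_i$ be the probability of the $i$-th cell. By the centroid property, deleting $s_i$ and assigning its cell to $s_j$ increases the quantization error by $p_i|s_i-s_j|^2$.

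After this step, some center $s$ serves a mass $p\ge\max\{p_i,1/N\}$. Since $\gamma_1$ is bounded, half of this mass lies at distance at least $cp^{1/d}$ from $s$. Hence, for one of the $2d$ signed coordinate vectors $e$, a mass of at least $p/(4d)$ satisfies $\langle x-s,e\rangle\ge\ell$, where $\ell=cp^{1/d}/\sqrt d$. A new center at $s+\ell e$ lowers the error by at least $\ell^2p/(4d)$. Optimality now implies
$$
p_i|s_i-s_j|^2\ge cp^{1+2/d}\ge cN^{-1-2/d},\qquad |s_i-s_j|\ge cN^{-1/d}. \tag{9}
$$
For the center $s_i$ of largest norm, (9) gives $p_i|s_i|^2\ge cN^{-1-2/d}$. Jensen's inequality gives $p_i|s_i|^{d+4}\le\mathbb E|\zeta_1|^{d+4}$. Thus $\max_i|s_i|\le CN^{1/d}=o(\sqrt T)$.

Fix $\varepsilon>0$ and consider stages $t\ge\varepsilon T$. The cell of $\sqrt t\,s_i$ contains a ball around this node of radius $c\sqrt t\,N^{-1/d}\to\infty$, while $|\sqrt t\,s_i-\sqrt{t-1}\,s_i|\to0$. Consequently, the event $A_t$ that the index of the node changes in stage $t$ satisfies $\mathbb P[A_t\mid\mathcal F_{t-1}]\le\pi_T$ for a deterministic sequence $\pi_T\to0$.

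Fix a bicausal coupling and $\tau\in[T]$, and let $M$ be as in Lemma 1. If (7) fails, then $\mathbb E|\xi_\tau-\bar\xi_\tau|^2\ge\tau\operatorname{tr}\Sigma$, so suppose that (7) holds. Given $\mathcal F_{t-1}$, the increment $\Delta_t$ is centered and is constant outside $A_t$. Therefore
$$
\mathbb E|\Delta_t|\le2\,\mathbb E\big[|\Delta_t|\mathbb 1_{A_t}\big]\le2\big(\pi_T\,\mathbb E|\Delta_t|^2\big)^{1/2}.
$$
By (7) and the Cauchy–Schwarz inequality, the sum of these terms over $\varepsilon T\le t\le\tau$ is $o(T)$. Using (1) and (8) with $\Pi=I$ and $\beta=1$, we obtain
$$
\mathbb E|\xi_\tau-\bar\xi_\tau|^2\ge(\tau-\varepsilon T)\operatorname{tr}\Sigma-2T\,\mathbb E\big[|\zeta_1|^2\mathbb 1_{\{|\zeta_1|>R\}}\big]-R\,o(T),
$$
uniformly in $\tau$ and the coupling. We sum over $\tau$ and let first $T\to\infty$, then $R\to\infty$ and $\varepsilon\to0$. □

The limit $\operatorname{tr}\Sigma$ is attained by the single path $\bar\xi\equiv0$. In the range of Proposition 2 with $1\le m<d$, the squared distance of the spray lattice thus asymptotically exceeds the optimum by a factor of at least $\operatorname{tr}\Sigma/\sum_{j>m}\lambda_j$. This factor is large when a few principal components dominate.

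### 3.2. Fine Lattices and the Allocation of Nodes

For $N\gg T^{d/2}$, the limit in Proposition 2 is zero, and we now determine the leading term. The difficulty is that Zador's theorem depends on densities at the scale of a single cell, whereas the accumulated rounding error can be much larger than a whole step of the walk.

**3.2.1. Two stability results.** The first lemma shows that the martingale property keeps the densities close to Gaussian on average. We use the following parabolic Calderón–Zygmund estimate (Jones 1964, Fabes and Rivière 1966). If $\Sigma=I$ and $F\in L^1\cap L^2(\mathbb R\times\mathbb R^d)$ vanishes outside a bounded time interval, then
$$
\Big|\Big\{(s,x):\Big|\partial_i\partial_j\int_{-\infty}^s\big(\gamma_{s-u}*F(u,\cdot)\big)(x)\,du\Big|>\lambda\Big\}\Big|\le\frac{C\|F\|_1}{\lambda}\qquad\forall\lambda>0, \tag{10}
$$
where the outer bars denote Lebesgue measure. The idea of combining a weak-type bound with positivity to obtain an $L^1$ bound is borrowed from De Philippis and Rindler (2016).

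**Lemma 4.** *Let Assumption 2 hold, and let $\xi$ be adapted to a filtration $(\mathcal F_t)$ such that $\zeta_t$ is independent of $\mathcal F_{t-1}$. Let $M$ be an $(\mathcal F_t)$-martingale with $M_0=0$ and $\mathbb E|\xi_\tau-M_\tau|^2\le\varepsilon^2\tau$, where $0<\varepsilon\le1$. If $\mu_t$ denotes the distribution of $M_t$, then*
$$
\sum_{t=1}^\tau\|\mu_{t-1}*\gamma_1-\gamma_t\|_1\le C\tau\,\varepsilon^{1/(2d+2)},
$$
*where $C$ depends only on $\Sigma$.*

*Proof.* After a linear change of variables, which affects only the constants, we have $\Sigma=I$. Let $e_t=M_t-M_{t-1}-\zeta_t$, and let $\varphi$ be smooth with bounded derivatives. Since $\mathbb E\langle\nabla\varphi(M_{t-1}),e_t\rangle=0$, two applications of the fundamental theorem of calculus give
$$
\mathbb E\varphi(M_t)-\mathbb E\varphi(M_{t-1}+\zeta_t)=\mathbb E\int_0^1\!\!\int_0^1\big\langle\nabla^2\varphi\big(M_{t-1}+v(\zeta_t+ue_t)\big)(\zeta_t+ue_t),e_t\big\rangle\,dv\,du.
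$$
Hence $\mu_t-\mu_{t-1}*\gamma_1=\sum_{i,j}\partial_i\partial_j\nu_t^{ij}$ for signed measures with $\|\nu_t^{ij}\|_1\le\mathbb E[|e_t|(|\zeta_t|+|e_t|)]$. By the Cauchy–Schwarz inequality, $\sum_{t\le\tau}\|\nu_t^{ij}\|_1\le C\varepsilon\tau$.

Let $J$ be the union of the intervals $(t-\frac12,t)$, $t\in[\tau]$. For $s\in(t-\frac12,t)$, telescoping yields
$$
g(s,\cdot):=\mu_{t-1}*\gamma_{s-t+1}-\gamma_s=\sum_{i,j}\partial_i\partial_j\sum_{l=1}^{t-1}\gamma_{s-l}*\nu_l^{ij}.
$$
Define $F^{ij}(u,\cdot)=4\gamma_{u-l}*\nu_l^{ij}$ for $u\in(l+\frac14,l+\frac12)$ and $l\in[\tau-1]$, and let $F^{ij}=0$ otherwise. These functions are bounded, and $\|F^{ij}\|_1\le C\varepsilon\tau$. For $s\in J$, the inner sum above equals $\int_0^s\gamma_{s-u}*F^{ij}(u,\cdot)\,du$. By (10), the set $A=\{|g|>\lambda\}\subseteq J\times\mathbb R^d$ therefore has measure at most $C\varepsilon\tau/\lambda$.

Since $g(s,\cdot)$ has integral zero and is at least $-\gamma_s$, we have $\|g(s,\cdot)\|_1\le2\int\min\{|g|,\gamma_s\}\,dx$. Outside $A$, we bound the minimum by $\sqrt{\lambda\gamma_s}$ and use $\int\sqrt{\gamma_s}\,dx=Cs^{d/4}$. On $A$, we use Hölder's inequality and $\int\gamma_s^{1+1/d}\,dx=Cs^{-1/2}$. This gives
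$$
\int_J\|g(s,\cdot)\|_1\,ds\le C\sqrt\lambda\,\tau^{1+d/4}+C\tau^{d/(2d+2)}(\varepsilon\tau/\lambda)^{1/(d+1)}.
$$
For $\lambda=\sqrt\varepsilon\,\tau^{-d/2}$, the right-hand side is at most $C\tau\varepsilon^{1/(2d+2)}$. The claim follows because $\mu_{t-1}*\gamma_1-\gamma_t=g(s,\cdot)*\gamma_{t-s}$ for all $s\in(t-\frac12,t)$, and convolution with a probability density does not increase the $L^1$ norm. □

**Lemma 5.** *Under Assumption 2, for every $\delta>0$ there are $\varepsilon_0>0$ and $n_0$ such that*
$$
V_n(q)\ge(1-\delta)\,\kappa\,t\,n^{-2/d}
$$
*for all $t>0$, all $n\ge n_0$, and all probability densities $q$ with $\|q-\gamma_t\|_1\le\varepsilon_0$.*

*Proof.* By scaling, we may take $t=1$. Choose a cube $K$ so large that the limit in Zador's theorem for $\gamma_1\mathbb 1_K$ exceeds $(1-\delta/2)\kappa$. Let $\theta>0$ and $n\ge1/\theta$. To any set $S$ of at most $n$ points, add a grid of at most $\theta n$ points that is within distance $C_K(\theta n)^{-1/d}$ of every point of $K$. Then
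$$
V_{\lfloor(1+\theta)n\rfloor}(\gamma_1\mathbb 1_K)\le\int\operatorname{dist}(x,S)^2\,q(dx)+\varepsilon_0C_K^2(\theta n)^{-2/d}.
$$
The claim follows by choosing first $\theta$ small, then $\varepsilon_0$ small, and then $n_0$ large. □

**3.2.2. The optimal distance.** A rounding error in stage $t$ has a variance proportional to $t$ and persists for $T+1-t$ stages. This leads to the weights $w_t=t(T+1-t)$.

**Proposition 4.** *Under Assumption 2, along every sequence with $N/T^{d/2}\to\infty$, whether or not $T$ is bounded,*
$$
\mathcal E_T(N)\sim\kappa\,(NT)^{-2/d}\Big(\sum_{t=1}^Tw_t^{d/(d+2)}\Big)^{(d+2)/d},\qquad
\mathcal E_T^{\rm c}(N)\sim\kappa\,N^{-2/d}\,\frac{T(T+1)(T+2)}6.
$$

*Proof.* Let $h=\sqrt T\,N^{-1/d}$, so that $h\to0$. Both right-hand sides are of exact order $T^2h^2$. Fix a small $\delta>0$.

For the lower bound, take any admissible lattice and any bicausal coupling. Put
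$$
n_t=N_t+\lceil\delta N\rceil,\qquad v_t=\kappa\,t\,n_t^{-2/d},
$$
and note that $v_t\le C_\delta h^2$. We claim that, uniformly in $\tau\in[T]$, the lattice, and the coupling,
$$
\mathbb E|\xi_\tau-\bar\xi_\tau|^2\ge(1-\delta)\sum_{t=1}^\tau v_t-o(Th^2). \tag{11}
$$
This is clear if the left-hand side is at least $C_\delta\tau h^2$. Otherwise, Lemma 4 applies to the martingale of Lemma 1 with $\varepsilon^2=C_\delta h^2$. Thus $\|\mu_{t-1}*\gamma_1-\gamma_t\|_1\le\varepsilon_0$ for all but a fraction $o(1)$ of the stages $t\le\tau$. As $M_t$ takes at most $n_t$ values, Lemma 5 shows for these stages that
$$
\mathbb E|\zeta_t-\Delta_t|^2=\mathbb E|M_{t-1}+\zeta_t-M_t|^2\ge V_{n_t}(\mu_{t-1}*\gamma_1)\ge(1-\delta)v_t.
$$
Together with (1), this proves (11). Summation over $\tau$ gives
$$
\mathbf d(\xi,\bar\xi)^2\ge(1-\delta)\,\kappa\sum_{t=1}^Tw_tn_t^{-2/d}-o(T^2h^2).
$$
For $\mathcal E_T^{\rm c}$, we have $n_t\le(1+2\delta)N$ and $\sum_tw_t=T(T+1)(T+2)/6$. For $\mathcal E_T$, we have $\sum_tn_t\le(1+2\delta)NT$, and Hölder's inequality gives
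$$
\sum_tw_tn_t^{-2/d}\ge\Big(\sum_tw_t^{d/(d+2)}\Big)^{(d+2)/d}\Big(\sum_tn_t\Big)^{-2/d}.
$$
Both lower bounds follow as $\delta\to0$.

For the upper bound, let integers $n_t\ge\delta N$ be given, and set $L=\log(1/h)$ and $\rho=hL^2$. Let $S_t$ be the union of an optimal $n_t$-point set for $\gamma_t$ and the grid $(\rho/\sqrt d)\mathbb Z^d$. Let $q_t$ be a nearest-neighbor projection onto $S_t$, so that $|q_t(z)-z|\le\rho$ for all $z$.

For each $x$, the map
$$
b\mapsto\mathbb E\big[x+b+\zeta_t-q_t(x+b+\zeta_t)\big]
$$
is continuous and sends the closed ball of radius $\rho$ into itself. By Brouwer's theorem it has a fixed point $b_t(x)$, which satisfies $\mathbb E\,q_t(x+b_t(x)+\zeta_t)=x$. Define
$$
Y_0=0,\qquad W_t=Y_{t-1}+b_t(Y_{t-1})+\zeta_t,\qquad Y_t=q_t(W_t).
$$
This is the spray method with a small shift, and $Y$ is both a Markov chain and a martingale.

The increment $e_t$ of $Y-\xi$ is the conditionally centered version of $q_t(W_t)-W_t$. Therefore $|e_t|\le2\rho$ and
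$$
\mathbb E|e_t|^2\le\mathbb E\operatorname{dist}(W_t,S_t)^2\le\min\big\{\rho^2,\ V_{n_t}(\gamma_t)+\rho^2\|\operatorname{law}(W_t)-\gamma_t\|_1\big\}.
$$
The first bound allows us to apply Lemma 4 to $Y$ with $\tau=T$ and $\varepsilon=\rho$. Moreover, the shift $b_t$ changes the distribution of $Y_{t-1}+\zeta_t$ by at most $C\rho$ in total variation. For all $\tau\le T$, the second bound then yields
$$
\mathbb E|\xi_\tau-Y_\tau|^2\le\sum_{t=1}^\tau V_{n_t}(\gamma_t)+CT\rho^{2+1/(2d+2)}=\kappa\sum_{t=1}^\tau t\,n_t^{-2/d}+o(Th^2).
$$

To obtain a finite lattice, we send the chain to an absorbing node with value $0$ as soon as $|Y_t|>L\sqrt T$. The maximal inequalities for Gaussian walks and for martingales with bounded increments show that this happens with probability at most $Ce^{-cL^2}$. By the Cauchy–Schwarz inequality, absorption adds at most $CTe^{-cL^2/2}=o(Th^2)$ to the error of each stage. The number of grid points that remain in a stage is at most $C(L\sqrt T/\rho)^d=CN/L^d$. We have thus constructed a lattice with at most $n_t+o(N)$ nodes in stage $t$, together with a bicausal coupling, such that
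$$
\mathbf d(\xi,\bar\xi)^2\le\kappa\sum_{t=1}^Tw_tn_t^{-2/d}+o(T^2h^2).
$$
For $\mathcal E_T^{\rm c}$, take $n_t=\lceil(1-\delta)N\rceil$. For $\mathcal E_T$, take
$$
n_t=\bigg\lceil(1-2\delta)\,NT\,\frac{w_t^{d/(d+2)}}{\sum_sw_s^{d/(d+2)}}+\delta N\bigg\rceil.
$$
Both lattices are eventually admissible, and letting $\delta\to0$ completes the proof. □

**Remark 3.** The squared unconditional quantization errors add up to $\sum_tV_N(\gamma_t)\sim\kappa N^{-2/d}T(T+1)/2$. In the range of Proposition 4 and with $N$ nodes per stage, accounting for conditional distributions therefore multiplies the optimal squared error asymptotically by $(T+2)/3$.

LW describe two conflicting rules for allocating nodes. One favors late stages, whose distributions are more dispersed, and the other favors early stages, which have more influence. Proposition 4 combines the two: it is asymptotically optimal to choose
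$$
N_t\ \propto\ \big(t(T+1-t)\big)^{d/(d+2)},
$$
which peaks in the middle of the horizon. With $a=d/(d+2)$ and $T\to\infty$, the ratio $\mathcal E^{\rm c}_T(N)/\mathcal E_T(N)$ tends to
$$
\frac16\Big(\int_0^1\big(s(1-s)\big)^a\,ds\Big)^{-1/a}.
$$
This number decreases in $d$ and is about $1.12$ for $d=1$. A constant number of nodes per stage thus loses less than 6% in distance in the limit. This is consistent with the experience of LW, who saw little benefit from varying the allocation.

## 4. Conclusion

For random walks with finite variance and long horizons, the best scenario lattice in the nested distance of order two gains one principal component each time its width grows by a factor $\sqrt T$. Between these thresholds, no choice of nodes, transition probabilities, or allocation to stages changes the leading term. For non-degenerate Gaussian walks, the idealized spray lattice captures no factor below the last threshold, and above that threshold we obtain the optimal distance with its exact constant.

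These conclusions are asymptotic and concern a fixed dimension. A large nested distance does not imply a large optimality gap for every decision problem, although Remark 1 gives a problem whose value is affected. Proposition 3 treats optimal, rescaled nodes rather than the output of a finite training run. We have not determined the optimal error in the critical windows $N\asymp T^{m/2}$ or the heights of the steps for other orders $r$.

## References

Bally V, Pagès G (2003) A quantization algorithm for solving multidimensional discrete-time optimal stopping problems. *Bernoulli* 9(6):1003–1049.

Bartl D, Beiglböck M, Pammer G, Schrott S, Zhang X (2025) The Wasserstein space of stochastic processes in continuous time. arXiv:2501.14135.

Braverman M, Garg S, Woodruff DP (2020) The coin problem with applications to data streams. *Proceedings of FOCS 2020*.

Braverman M, Garg S, Zamir O (2021) Tight space complexity of the coin problem. *Electronic Colloquium on Computational Complexity*, Report TR21-083.

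Bronstein AL, Pagès G, Wilbertz B (2010) How to speed up the quantization tree algorithm with an application to swing options. *Quantitative Finance* 10(9):995–1007.

De Philippis G, Rindler F (2016) On the structure of $\mathcal A$-free measures and applications. *Annals of Mathematics* 184(3):1017–1039.

Fabes EB, Rivière NM (1966) Singular integrals with mixed homogeneity. *Studia Mathematica* 27:19–38.

Graf S, Luschgy H (2000) *Foundations of Quantization for Probability Distributions*. Lecture Notes in Mathematics (Springer).

He X, Yuan F (2026) Approximating Itô processes in adapted Wasserstein distance with finite support laws. arXiv:2611.22282.

Jones BF (1964) A class of singular integrals. *American Journal of Mathematics* 86:441–462.

Kiszka A, Wozabal D (2020) A stability result for linear Markovian stochastic optimization problems. *Mathematical Programming*.

Krylov NV (1976) Sequences of convex functions and estimates of the maximum of the solution of a parabolic equation. *Siberian Mathematical Journal* 17:226–236.

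Kuo HJ, Trudinger NS (1993) On the discrete maximum principle for parabolic difference operators. *RAIRO Modélisation Mathématique et Analyse Numérique* 27(6):719–737.

Löhndorf N, Wozabal D (2021) Gas storage valuation in incomplete markets. *European Journal of Operational Research* 288(1):318–330.

Löhndorf N, Wozabal D (preprint) A quasi-Newton algorithm for optimal discretization of Markov processes.

Pagès G, Sagna A (2018) Improved error bounds for quantization based numerical schemes for BSDE and nonlinear filtering. *Stochastic Processes and their Applications* 128(3):847–883.

Pflug GC, Pichler A (2012) A distance for multistage stochastic optimization models. *SIAM Journal on Optimization* 22(1):1–23.

Pflug GC, Pichler A (2026) Approximation of multistage stochastic processes. arXiv:2611.35763.
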